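# On the Mean Residual Life of Cantor-Type Distributions of Arbitrary Ratio: Sharp Thresholds and an Economic Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leonardos and Melolidakis found that the mean residual life (MRL) function of a $p$-singular distribution on the middle-third Cantor set has a single fixed point, given in closed form. We replace the contraction ratio $1/3$ by any $r\in(0,1/2)$ and determine exactly when this conclusion holds. For each $p>0$, the closed form is the unique fixed point below an explicit critical ratio $r_c(p)\in(1/3,2/5)$ and never above it. We also decide the boundary case. Uniqueness holds for all $p$ if and only if $r\le 1/3$, and for every $r\in(1/3,1/2)$ some values of $p$ give a continuum of fixed points. For fixed $p$, the ratios with infinitely many fixed points form a null set of positive Hausdorff dimension. In monopoly pricing with linear demand and zero cost, the closed form is the unique optimal price for all $p$ if and only if $r\le(\sqrt3-1)/2$.

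*Keywords:* Cantor distribution, mean residual life, fixed points, Hausdorff dimension, monopoly pricing.

## 1. Introduction

A decision rule derived from a stochastic model is useful only if it tolerates some error in the model. This is a particular concern for singular distributions, which arise in simple economic dynamics (Mitra, Montrucchio, and Privileggi 2004) and to which the usual regularity conditions do not apply.

Monopoly pricing provides a test case. Uniqueness of the optimal price is commonly deduced from a monotonicity assumption, such as an increasing generalized failure rate (Lariviere 2006). Under linear stochastic demand, the first-order condition is the fixed point equation $m(x)=x$ for the *mean residual life* (MRL) function, and the corresponding assumption is that $m(x)/x$ decreases (Leonardos and Melolidakis 2018). The $p$-singular distributions of Mandelbrot (1983) and Chalice (1991) violate this assumption. Nevertheless, Theorems 2.1 and 3.1 of Leonardos and Melolidakis (2021), henceforth LM, state that their MRL function has the unique fixed point $(3p+2)/(8p+4)$. For $p\neq1$, the exclusion of fixed points below $1/3$ is only outlined there. We know of no later result on this question.

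All these distributions have contraction ratio $1/3$. We ask how far the ratio $r\in(0,1/2)$ can be moved before the conclusion fails, and what happens afterwards. We obtain the following answers.

- For every $p>0$, we determine all ratios for which the closed form is the unique fixed point. They form an interval with an explicit endpoint $r_c(p)$. The ratio $1/3$ is the largest for which uniqueness holds for all $p$, cf. Theorem 2.1.
- Ratios with a continuum of fixed points accumulate at $r_c(p)$, although the number of fixed points is finite and odd for almost every ratio. We bound the Hausdorff dimension of the set of ratios with infinitely many fixed points. The bounds match locally when $p=1$, cf. Theorem 3.1.
- We characterize the parameters for which scaling at the origin and a single gap force uniqueness, whatever the remaining shape of a continuous distribution, cf. Theorem 3.2.

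Several ideas in the proofs have precedents. Extremal problems for Cantor measures were reduced to endpoints of basic intervals by Ayer and Strichartz (1999) and, through supporting lines, by Chen (2026). Category arguments for large level sets are classical, see Bruckner and Garg (1977). Our dimension estimate treats the exceptional set as a set of well-approximable points, as in work on the non-differentiability of Cantor functions (Darst 1993; Kesseböhmer and Stratmann 2009). Its lower bound uses the mass transference principle of Beresnevich and Velani (2006).

Finally, we return to the seller's problem. The closed-form price turns out to be optimal for all $p$ on a strictly larger range of ratios than the one on which the first-order condition always identifies it.

## 2. The mean residual life function of Cantor-type distributions

Let $0<r<1/2$ and $p>0$, and put $a=1/(p+1)$ and $b=1-a$. Let $S_0(x)=rx$ and $S_1(x)=1-rx$. A word $w\in\{0,1\}^n$ determines the *basic interval* $S_{w_1}\circ\dots\circ S_{w_n}[0,1]$ of length $r^n$. Its open middle part of length $(1-2r)r^n$ is the *gap* of $w$. Removing all gaps from $[0,1]$ leaves the Cantor set $C_r$.

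Let $X$ be the random point of $C_r$ whose digits are independent and equal to $0$ with probability $a$. If $k_0<k_1<\cdots$ are the positions of the digit $1$, counted from zero, then
$$X=\sum_{j\ge0}(-1)^jr^{k_j}.\tag{1}$$
The distribution function $F$ of $X$ is continuous and singular, and
$$F(rx)=aF(x),\qquad F(1-rx)=1-bF(x),\qquad x\in[0,1].\tag{2}$$
The case $r=1/3$ is the family studied in LM. We write $\bar F=1-F$ and $m(x)=\mathbb E(X-x\mid X>x)$, with $m(x)=0$ when $\bar F(x)=0$.

By (1), $X$ has the law of $r^KY$, where $K$ and $Y$ are independent, $\mathbb P(K=k)=ba^k$, and $Y$ has the law of $1-rX$. Hence
$$\mu:=\mathbb EX=\frac{b}{1+r-2ra},\qquad \nu:=\mathbb EY=1-r\mu=\frac{1-ra}{1+r-2ra}>\frac1{1+r}.\tag{3}$$
Define
$$x^*:=\frac\nu2=\frac{p+1-r}{2\,(p+1+r(p-1))}$$
and, for $n\ge1$,
$$D_n(r):=\frac1r-2-\mu-a^n+r^n\bigl(2+(2-\mu)a^n\bigr),\qquad D_\infty(r):=\frac1r-2-\mu .$$
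Since $D_n\to D_\infty$, the minimum $D(r):=\min_{1\le n\le\infty}D_n(r)$ is attained.

**Theorem 2.1.** *For each $p>0$, the function $D$ is strictly decreasing on $(0,1/2)$ and has a zero $r_c(p)\in(1/3,2/5)$. Let $p_0=(\sqrt{17}-1)/2$ and $r\in(0,1/2)$. Then*

(i) *$x^*$ is the unique solution of $m(x)=x$ in $[0,1]$ if and only if either $r<r_c(p)$, or $r=r_c(p)$ and $p\ge p_0$;*

(ii) *the critical ratio satisfies*
$$r_c(p)=\frac{2(p+1)}{2p+3+\sqrt{12p^2+12p+1}}\quad(p\ge p_0),\qquad r_c(p)-\frac13\sim\frac{p\log(1/p)}{9\log 3}\quad(p\to0);$$

(iii) *$m$ has a unique fixed point for every $p>0$ if and only if $r\le1/3$.*

*Proof.* The fixed points are the zeros in $[0,1)$ of the continuous function
$$g(x):=\frac{\bar F(x)}{b}\,(m(x)-x)=\sum_{k\ge0}a^k\,\mathbb E\bigl[r^kY-2x;\ r^kY>x\bigr].\tag{4}$$
We have $g>0$ on $[0,r-r^2]$ by Lemma A.1, and $g(x)=\nu-2x$ on $[r,1-r]$. Also $g<0$ on $[1/2,1)$, because $m(x)<1-x$. On the remaining interval $J_r:=[r-r^2,r]$, only $k=0,1$ contribute to (4), and
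$$\frac{g(r-r^2y)}{r}=\frac1r-2-\mu+2ry-a\,\mathbb E[1+rX-2ry;\ X<y],\qquad y\in[0,1].\tag{5}$$
Put $x_n=r-r^{n+1}$ and $x_\infty=r$. The event $X<r^{n-1}$ has probability $a^{n-1}$, and on it $X$ has conditional mean $r^{n-1}\mu$. Thus (5) gives $g(x_n)=rD_n$ for $1\le n\le\infty$.

The point $x^*$ is a fixed point exactly when $x^*\ge r$, that is, when $D_\infty\ge0$. Indeed, $1/3<x^*<1/2$, and if $x^*<r$, then $g(x^*)=a\mathbb E[rY-\nu;\,rY>x^*]<0$.

*Step 1: the critical ratio.* By Lemma A.2, $D$ is continuous and strictly decreasing. At $r=1/3$ we have $D_1>0$ by Lemma A.1, and $D_\infty=1-\mu>0$. For $n\ge2$ we have $D_n>0$, because $1-a^n\ge b(2-b)\ge 3b/(2+2b)=\mu$. So $D(1/3)>0$.

At $r=2/5$ we have $\mu=5b/(3+4b)$. If $a<1/2$, then $D_\infty=1/2-\mu<0$. Otherwise write $a=(1+u)/2$ with $u\in[0,1)$. Then $1/2-\mu=3u/(10-4u)\le0.3u+0.2u^2$ and $a^4\ge(1+4u+6u^2)/16$. Hence
$$D_4\le\tfrac12-\mu+0.0512-0.9488\,a^4\le-0.0081+0.0628u-0.1558u^2<0,$$
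since the last quadratic has negative discriminant. So $D(2/5)<0$.

*Step 2: statement (i).* If $r<r_c$, Lemmas A.1 and A.3 give $g>0$ on $[0,r)$, so $x^*$ is the only fixed point. If $r>r_c$, there are two cases. When $D_\infty<0$, the point $x^*$ is not a fixed point. When $D_\infty\ge0$, we have $g(x_n)<0<g(0)$ for some finite $n$, which gives a fixed point below $r\le x^*$.

Now let $r=r_c$, and note that
$$D_n-D_\infty=2r^n-a^n+(2-\mu)a^nr^n.\tag{6}$$
If $a\le r$, then (6) is positive for all $n$. Hence $D_\infty=0<D_n$, and Lemma A.3 again gives uniqueness. If $a>r$, then (6) is negative for large $n$. Hence $D_\infty>0$ and $D_n=0$ for some finite $n$, so $x_n$ is a second fixed point.

It remains to decide when $a\le r_c$. This fails for $a\ge1/2$. For $a<1/2$, it is equivalent to
$$0\le D(a)=D_\infty(a)=\frac{1-a-4a^2}{a(1+2a)},$$
that is, to $p\ge p_0$.

*Step 3: statement (ii).* For $p\ge p_0$, Step 2 gives $D_\infty(r_c)=0$. This is the equation $2(1-p)r^2-(2p+3)r+p+1=0$, whose positive root is the stated one.

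For the asymptotics, write $D(r_c)=0$ as
$$3-\frac1{r_c}=\min_n\bigl[1-a^n+\kappa_nr_c^n\bigr]-\mu,\qquad 2\le\kappa_n\le4,\quad 0<\mu\le2p .$$
Let $L=\log(1/p)$ and $\lambda=\log(1/r_c)$. For $n=\lceil L/\lambda\rceil$, the bracket is at most $(n+4)p$. In particular, $r_c\to1/3$ as $p\to0$. Let $n_0=(L-2\log L)/\lambda$. For $n\le n_0$ the bracket is at least $pL^2$, and for $n\ge n_0$ it is at least $1-a^{n_0}\sim pL/\lambda$. Therefore $9(r_c-1/3)\sim3-1/r_c\sim pL/\log3$.

*Step 4: statement (iii).* Sufficiency follows from (i). If $r>1/3$ and $p$ is small, then $r>r_c(p)$ and $D_\infty>0$. So $g(x_n)<0<g(r)$ for some $n$, and there are at least three fixed points. ∎

**Remark 2.2.** At $r=1/3$ we have $x^*=(3p+2)/(8p+4)$, the fixed point of LM. For the symmetric distribution, $p=1$, the critical ratio is the root $0.398\ldots$ of $131r^6-162r+64$. At this root $D_5=0$, the other $D_n$ with $n\le6$ are positive by evaluation, and $D_n\ge D_\infty-2^{-7}>0$ for $n\ge7$.

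## 3. Extension: larger ratios and more general distributions

Theorem 2.1 locates the failure of the formula. We now show that uniqueness itself is first lost at the same ratio, and we describe how it is lost.

For fixed $p$, let $N(r)$ be the number of fixed points of $m$, and let $Z_p$ be the set of ratios for which $N(r)$ is infinite. Let $U_p$ be the set of ratios for which $m$ crosses the diagonal upwards, meaning that $m(x)<x$ and $m(x')>x'$ for some $x<x'$. Put $q=\max\{a,b\}$. A set is *meagre* if it is a countable union of nowhere dense sets.

**Theorem 3.1.** *Let all ratios lie in $(0,1/2)$.*

(i) *For each $p>0$, the set $U_p$ is open and $\inf U_p=r_c(p)$. We have $N\ge3$ on $U_p$, and $N(r)=1$ for all but countably many $r\notin U_p$.*

(ii) *For each $p>0$, there is a continuum of fixed points for all $r\in U_p$ outside a meagre set. For each $r>1/3$, the same holds for all sufficiently small $p$ outside a meagre set.*

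(iii) *For each $p>0$, the number $N(r)$ is finite and odd for Lebesgue-almost every $r$. For every nonempty interval $(r_1,r_2)\subset U_p$,*
$$\frac{\log(1/q)}{\log(1/r_1)}\le\dim_H\bigl(Z_p\cap(r_1,r_2)\bigr)\le\frac{\log2}{\log(1/r_2)}.$$

In particular, $Z_1$ has local Hausdorff dimension $\log2/\log(1/r)$ at every $r\in U_1$.

The second extension drops the second equation in (2). For $0<a<1$, $0<r<1/2$ and $r<\sigma<1$, let $\mathcal K(a,r,\sigma)$ be the class of all continuous distribution functions on $[0,1]$ with $F(rx)=aF(x)$ on $[0,1]$ and $F(\sigma)=a$. Such a distribution puts no mass on $(r,\sigma)$ and has arbitrary shape on $[\sigma,1]$.

**Theorem 3.2.** *The MRL function of every member of $\mathcal K(a,r,\sigma)$ has a unique fixed point if and only if*
$$r\le\frac1{2+a}\qquad\text{and}\qquad\sigma\ge\max\Bigl\{2r,\frac12\Bigr\}.$$
*In that case the fixed point is $\frac12\mathbb E(X\mid X>\sigma)$.*

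**Remark 3.3.** Both theorems are proved in Appendix A.2. The conditions of Theorem 3.2 hold for every $a$ when $r=1/3$ and $\sigma=2/3$, which gives a short proof of the uniqueness statement of LM. The theorem also covers continuous self-similar laws generated by $x\mapsto x/3$ and any finite number of similarities that map $[0,1]$ into $[2/3,1]$. Their ratios, orientations, overlaps and positive weights may be arbitrary.

## 4. An application: pricing in markets with bandwagon effects

LM interpret the rises of $m$ as bandwagon effects, in which reaching a demand threshold raises the expected remaining demand. In this reading, $r$ controls the spacing of the thresholds.

**Application 4.1.** A seller with zero cost faces demand $(X-x)_+$ at price $x$, with $X$ as in Section 2. The expected revenue is $\Pi(x)=x\mathbb E(X-x)_+$. Since $\Pi'=bg$, every optimal price is a fixed point of $m$. By Theorem 3.1, this condition can have a continuum of solutions as soon as $r>1/3$. The next result shows when the seller may still rely on $x^*$.

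**Proposition 4.2.** *Let $0<r<1/2$. The price $x^*$ is the unique maximizer of $\Pi$ for every $p>0$ if and only if $r\le(\sqrt3-1)/2$.*

*Proof.* The condition on $r$ is equivalent to $2r\le1/(1+r)$. If it fails, then $x^*<r$ for large $p$ by (3), so $x^*$ is not a fixed point.

Suppose it holds. By Theorem 2.1 we may assume $r>1/3$. Put $e=x^*-r$, which is positive by (3). The function $\Pi$ increases on $[0,r-r^2]$. Its unique maximizer on $[r,1]$ is $x^*$, with $\Pi(x^*)=b\nu^2/4$. For $x=r-d$ with $d=r^2y$ and $0<y\le1$, monotonicity of $F$ gives
$$\frac{\Pi(x)}b=x(\nu-x)+axr^2\int_0^yF(t)\,dt<x(\nu-x)+ar(1-\mu)d .$$
Moreover, $\nu^2/4-x(\nu-x)=(e+d)^2\ge4ed$. It therefore suffices to show that $4e\ge ar(1-\mu)$. By (3),
$$(1+r-2ra)\bigl(4e-ar(1-\mu)\bigr)=2(1-2r-2r^2)+ar\bigl(7r-2-a(1-2r)\bigr).$$
The first term is nonnegative by assumption, and the second is at least $ar(9r-3)>0$. ∎

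Since $x^*$ decreases in $p$, the finding of LM that smaller $p$ leads to higher prices holds throughout this range.

## 5. Conclusions

We determined all pairs $(r,p)$, with $0<r<1/2$ and $p>0$, for which the closed form $x^*$ is the unique fixed point of the MRL function. The ratio $1/3$ is the last one at which uniqueness holds for all $p$, and every larger ratio admits a continuum of fixed points. The price $x^*$ stays optimal for all $p$ up to the ratio $(\sqrt3-1)/2$.

Two questions remain open. We have no explicit description of the ratios above $r_c(p)$ at which a point other than $x^*$ is the unique fixed point. For $p\ne1$, we also do not know the exact local dimension of $Z_p$.

## A. Appendix

### A.1. Omitted Materials: Section 2

**Lemma A.1.** *For all $0<r<1/2$ and $p>0$, we have $g>0$ on $[0,r-r^2]$.*

*Proof.* On this interval, the terms $k=0,1$ of (4) sum to $\nu(1+ar)-2(1+a)x$.

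If $x\ge r^2$, there are no other terms, and (3) gives
$$g(x)>\frac{1+ar}{1+r}-2(1+a)r(1-r).$$
The right side is affine in $a$. It is at least $2/3-1/2$ at $a=0$ and equals $(1-2r)^2$ at $a=1$, so it is positive.

Let $x<r^2$. Given $Y$, the $k$th term is negative only if $x<r^kY<2x$. This happens for at most one $k$, so the terms with $k\ge2$ sum to at least $-a^2x$. It therefore suffices to show that $\nu(1+ar)>(2+2a+a^2)r^2$. By (3), this is equivalent to
$$r^2a^2+(2+2a+a^2)\,r^2(1+r-2ra)<1.$$
The left side increases with $r$. At $r=1/2$ it equals $(3+a-a^3+a^2/2)/4$, which is less than $1$ because $a-a^3\le1/2$. ∎

To compare different ratios, let $\psi_r$ be the increasing homeomorphism of $[0,1]$ that sends each point of $C_{1/3}$ to the point of $C_r$ with the same digits and is affine on gaps. For $s\in J:=[2/9,1/3]$, put
$$\Gamma(s,r):=g(\psi_r(s))/r ,$$
where $g$ is taken at ratio $r$. Then $\psi_r(J)=J_r$, and each $D_n$, $1\le n\le\infty$, equals $\Gamma(s,\cdot)$ for a fixed $s\in C_{1/3}$.

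**Lemma A.2.** *For $s\in J$ and $0<r<1/2$, we have $-r^{-2}-5\le\partial_r\Gamma(s,r)\le-b$.*

*Proof.* Primes denote derivatives in $r$. Let $v(t)=r\psi_r(t)$. For $t\in C_{1/3}$, (1) gives $v'(t)=\sum_j(-1)^j(k_j+1)r^{k_j}$. The sequence $(k+1)r^k$ decreases from $1$, so $0\le v'(t)\le1$. By affine interpolation, the same holds on gaps.

Write $s=1/3-t/9$ and $X=\psi_r(\xi)$, where the law of $\xi$ does not depend on $r$. Differentiating (5) gives
$$\partial_r\Gamma=-r^{-2}-\mu'+2v'(t)\bigl(1+a\mathbb P(\xi<t)\bigr)-a\mathbb E[v'(\xi);\,\xi<t],\qquad \mu'=\frac{b(a-b)}{(1-r(a-b))^2}.$$
The lower bound follows from $\mu'\le4$. If $a\ge b$, then $\mu'\ge0$ and $\partial_r\Gamma\le-4+2(1+a)=-2b$. If $a<b$, then $-\mu'\le1-2a$ and $\partial_r\Gamma\le-1$. ∎

The next lemma reduces positivity on $J_r$ to positivity at the points $x_n$.

**Lemma A.3.** *Let $r\le2/5$. If $D_\infty\ge0$ and $D_n>0$ for every finite $n$, then $g>0$ on $[r-r^2,r)$.*

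*Proof.* Suppose that $g(x)\le0$ for some $x\in(x_n,x_{n+1})$. The interval $[x_n,x_{n+1})$ consists of a basic interval of length $r^{n+2}$ followed by a gap. On the gap, $g$ decreases to $g(x_{n+1})>0$. Hence $x=x_n+r^{n+2}z$ with $0<z\le1$. By (2),
$$r-x=r^{n+1}(1-rz),\qquad \bar F(x)/b=1+a^n(1-bF(z)).$$
We derive two inequalities for $z$ and show that they are incompatible.

*Step 1: a direct bound.* Since $\nu\ge2r$, the term $k=0$ of (4) is at least $2(r-x)$. The term $k=1$ exceeds $-ra^n(1-bF(z))$. So $g(x)\le0$ implies
$$(a/r)^n\,(1-bF(z))>2(1-rz).\tag{7}$$
The right side exceeds $1$, so $a>r$.

*Step 2: comparison with a chord.* Let $h(t)=\mathbb E(X\mid X>t)$. This function is nondecreasing, and $g(t)$ has the sign of $h(t)-2t$. We have
$$\bar F(x)\bigl(h(x)-h(x_n)\bigr)=\int_{x_n}^x\bigl(h(x_n)-t\bigr)\,dF(t),$$
and likewise with $x_{n+1}$ in place of $x$. The integrand is decreasing, and $[x_n,x]$ carries the fraction $F(z)$ of the mass of $[x_n,x_{n+1}]$. Moreover,
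$$\frac{\bar F(x)}{\bar F(x_{n+1})}=1+\eta(1-F(z)),\qquad\eta:=\frac{a^nb}{1+a^{n+1}}\le\frac{ab}{1+a^2}.$$
It follows that
$$h(x)-h(x_n)\ge\frac{F(z)}{1+\eta(1-F(z))}\,\bigl(h(x_{n+1})-h(x_n)\bigr).$$
Put $\rho=r/(1-r)\le2/3$, so that $x=(1-\rho z)x_n+\rho z\,x_{n+1}$. If the fraction above were at least $\rho z$, we would get $h(x)\ge(1-\rho z)h(x_n)+\rho z\,h(x_{n+1})>2x$. Therefore
$$F(z)<\rho z\bigl(1+\eta(1-F(z))\bigr).\tag{8}$$

*Step 3: a lower bound for $F$.* We claim that
$$c:=\inf_{0<t\le1}\frac{F(t)}t\ge\min\Bigl\{\frac34,\frac a{1-r}\Bigr\}.$$
Since $a>r$, (2) shows that the infimum is attained at some $t\in[r,1]$. If $t\le1-r$, then $F(t)=a$ and the claim holds. If $t\ge1-r+r^2$, then $F(t)\ge1-ab\ge3/4$ and the claim holds.

Otherwise $t=1-r+r^2u$ with $0<u<1$, and $ct=a+b^2F(u)\ge a+b^2cu$. Thus $c\,(1-r+(r^2-b^2)u)\ge a$. If $b\ge r$, this gives $c\ge a/(1-r)$. If $b<r$, the bracket is at most $1-r+r^2-b^2\le1-b=a$, so $c\ge1$.

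*Step 4: the contradiction.* Suppose first that $a\le\frac34(1-r)$, so that $F(z)\ge az/(1-r)$. Since $r<a<1-r$, we have $ab\ge r(1-r)$ and hence $bF(z)\ge rz$. Then (7) gives $(a/r)^n>2$. But (8) gives $a/r<1+a^nb$, and $na^nb\le(n/(n+1))^{n+1}<1/e$. So $(a/r)^n<e^{1/e}<2$, a contradiction.

Suppose next that $a>\frac34(1-r)$. Then $a>9/20$, $a/r>9/8$ and $c\ge3/4$.

- If $z\ge r$, then $\eta(1-F(z))\le ab^2/(1+a^2)\le\frac4{27}\cdot\frac56<\frac18$. The right side of (8) is then at most $\frac34z\le F(z)$.
- If $z<r$, then $F(z)=aF(z/r)\ge\frac{27}{32}z$. Since $\eta\le1/4$, the right side of (8) is at most $\frac56z<\frac{27}{32}z$.

Both cases contradict (8). ∎

### A.2. Omitted Materials: Section 3

The definition of $g$ gives $b\,dg=x\,dF-2\bar F\,dx$. On $J_r$ we have $b\le\bar F\le2b$. Hence, for $x<x'$ in $J_r$ and $\Delta=F(x')-F(x)$,
$$\frac{r\Delta}{2b}-4(x'-x)\le g(x')-g(x)\le\frac{r\Delta}b-2(x'-x).\tag{9}$$
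For a function $f(s,t)$, call an interval $[s,s']\subset J$ *rising at $t$* if $f(s,t)<0<f(s',t)$.

**Lemma A.4.** *Let $T$ be an open interval. Let $f:J\times T\to\mathbb R$ be continuous in each variable and strictly decreasing in $s$ on each gap of $C_{1/3}$ in $J$. Assume that no $f(s,\cdot)$ vanishes on an open subinterval of $T$. Then, for all $t$ outside a meagre set, $f(\cdot,t)$ has a continuum of zeros whenever it has a rising interval.*

*Proof.* For an interval $I\subset J$ with rational endpoints, let $V_I$ be the open set of $t$ at which $I$ is rising. Let $V_I'\subset V_I$ be the open set of $t$ at which $I$ also contains two disjoint rising intervals with rational endpoints. We show that $V_I'$ is dense in $V_I$.

Let $V\subset V_I$ be an open interval. Suppose that $f(\tau,t)\ne0$ for all $t\in V$ and all gap points $\tau$ interior to $I$. Then each such $\tau$ has a constant sign on $V$, and both signs occur. The closures of the positive and of the negative gap points cover $I$, so they share a point $s_0$. Then $f(s_0,\cdot)=0$ on $V$, contrary to assumption.

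Hence $f(\tau,t)=0$ for some such $\tau$ and $t$. The function $f(\cdot,t)$ is positive just to the left of $\tau$ and negative just to its right. This gives a rising interval on each side of $\tau$, so $t\in V_I'$.

The set $\bigcup_I(V_I\setminus V_I')$ is therefore meagre. For $t$ outside it, any rising interval contains an infinite binary tree of nested closed rising intervals, disjoint at each level. Each of them contains a zero. By compactness each branch yields a zero, and distinct branches yield distinct zeros. ∎

*Proof of Theorem 3.1.* (i) By the description of $g$ outside $J_r$, we have $r\in U_p$ exactly when $\Gamma$ has a rising interval at $r$. So $U_p$ is open, and $N\ge3$ on it. For $r\le r_c$ we have $\Gamma(\cdot,r)\ge0$, by Lemma A.3 and continuity, so $r\notin U_p$.

Let $r'\in(r_c,1/2)$. Since $D(r')<0$, the function $\Gamma(\cdot,r')$ is negative on some basic interval in $J$. Append to its word $j$ copies of a digit of probability $q$, and call the resulting interval $[s,s']$. Its mass is a constant times $q^j$, and $q>r'$. For large $j$, (9) therefore gives $\Gamma(s,r)<\Gamma(s',r)$ for all $r\in[r_c,r']$. The sum $\Gamma(s,r)+\Gamma(s',r)$ is positive at $r_c$ and negative at $r'$. At a ratio where it vanishes, $[s,s']$ is rising. Thus $\inf U_p=r_c$.

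Call $r$ *tangential* if some zero of $g$ in $(0,1)$ is a local extremum. Such a zero lies in $J_r$. So $\min_I\Gamma(\cdot,r)=0$ or $\max_I\Gamma(\cdot,r)=0$ for some closed interval $I\subset J$ with rational endpoints. By Lemma A.2, each of these equations has at most one solution $r$. Hence there are at most countably many tangential ratios.

If $r\notin U_p$ and $z=\inf\{x:g(x)<0\}$, then $g\ge0$ to the left of $z$ and $g\le0$ to its right. Any zero in $(0,1)$ other than $z$ is then a local extremum. So $N(r)=1$ unless $r$ is tangential.

(ii) The first claim is Lemma A.4 applied to $\Gamma$, whose hypotheses hold by (9) and Lemma A.2.

For the second claim, fix $r>1/3$ and take $a$ as the parameter. Step 4 of the proof of Theorem 2.1 gives a rising interval for all small $p$. It remains to check that, for fixed $y$, expression (5) does not vanish on an interval of values of $a$.

The value $F(y)$ is the total mass of the maximal basic intervals contained in $[0,y]$, and there is at most one of each level. This series converges locally uniformly on $\{a\in\mathbb C:|a|<1,\ |1-a|<1\}$, and the convergence is uniform in $y$. Since $\mathbb E[X;X<y]=yF(y)-\int_0^yF$, expression (5) is analytic in $a\in(0,1)$.

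Suppose it vanishes identically. Letting $a\to0$ gives $2ry=2+1/(1+r)-1/r$, which implies $y<1/(1+r)$ because $r<1/2$. The identity then reads
$$\mathbb E[1+rX-2ry;\,X<y]=\frac1a\Bigl(\frac1{1+r}-\mu\Bigr)=\frac{1-r}{(1+r)(1+r-2ra)}.$$
As $a\to0$, (1) shows that $X\to1/(1+r)$ in probability. So the left side tends to $0$ while the right side does not, a contradiction.

(iii) For a word $w$ whose basic interval in $C_{1/3}$ lies in $J$, let $\tau_w$ be the midpoint of its gap. Then $\psi_r(\tau_w)$ is the midpoint of the corresponding gap of $C_r$. By Theorem 2.1, only ratios above $1/3$ matter.

*Upper bound.* Let $r\in Z_p$ with $r\le r_2<1/2$. Each gap contains at most one zero of $g$. So basic intervals in $J_r$ of arbitrarily high level contain two zeros $x<x'$. Let $w$ be the word of the smallest basic interval containing both. Then $[x,x']$ meets the gap of $w$ at some point $\zeta$.

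The left inequality in (9), applied to $[x,\zeta]$ and to $[\zeta,x']$, gives $|g(\zeta)|\le4r^{|w|}$. Applying (9) within the gap gives $|g(\psi_r(\tau_w))|\le8r^{|w|}$. Thus
$$|\Gamma(\tau_w,r)|\le24\,r_2^{|w|}\quad\text{for infinitely many }w .$$
By Lemma A.2, each such inequality confines $r$ to an interval of length at most $48r_2^{|w|}/b$. There are at most $2^n$ words of length $n$, and $\sum_n2^nr_2^{n\delta}<\infty$ for $\delta>\log2/\log(1/r_2)$. Hence
$$\dim_H\bigl(Z_p\cap(0,r_2]\bigr)\le\frac{\log2}{\log(1/r_2)}<1.$$
For $r_2=1/2$ the stated upper bound is trivial. It also follows that $Z_p$ is a null set. If $r$ is neither in $Z_p$ nor tangential, each of the finitely many zeros is a sign change, so $N(r)$ is odd.

*Lower bound.* We use the following case of the mass transference principle (Beresnevich and Velani 2006, Theorem 2 and Section 6.1).

> Let $T$ be a nondegenerate compact interval, $t_i\in T$, $0<\varepsilon_i\to0$ and $0<\delta<1$. Suppose that almost every $t\in T$ satisfies $|t-t_i|\le\varepsilon_i^\delta$ for infinitely many $i$. Then the set of $t\in T$ that satisfy $|t-t_i|\le\varepsilon_i$ for infinitely many $i$ has Hausdorff dimension at least $\delta$.

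We may assume $r_2<1/2$. Consider the words $w$ for which $\Gamma(\tau_w,\cdot)$ has a zero $t_w\in(r_1,r_2)$, and put $\varepsilon_w=(1-2r_2)r_1^{|w|}/14$.

Let $r\in(r_1,r_2)$, and take $x<x'$ in $J_r$ with $g(x)<0<g(x')$. The zero $\inf\{t>x:g(t)>0\}$ lies in $C_r$, because $g$ decreases on gaps. For each $n\ge2$, it lies in the basic interval of a word $w$ of length $n$, and (9) gives $|\Gamma(\tau_w,r)|\le15q^n/b$. By Lemma A.2, for large $n$ the zero $t_w$ exists and $|r-t_w|\le15q^n/b^2$. If $0<\delta<\log(1/q)/\log(1/r_1)$, this is at most $\varepsilon_w^\delta$ for large $n$. So the hypothesis of the principle holds on $[r_1,r_2]$.

Finally, suppose that $r\in(r_1,r_2)$ and $|r-t_w|\le\varepsilon_w$. Since $|\partial_r\Gamma|\le14$ on $(r_1,r_2)$, we get $|g(\psi_r(\tau_w))|<(1-2r)r^{|w|}$, which is the length of the gap of $w$. On that gap $g$ has slope at most $-2$, so the gap contains a zero. If this happens for infinitely many $w$, then $r\in Z_p$. The principle now gives $\dim_H(Z_p\cap(r_1,r_2))\ge\delta$, and we let $\delta$ increase to the stated bound. ∎

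*Proof of Theorem 3.2.* The members of $\mathcal K(a,r,\sigma)$ are exactly the laws of $r^KY$, with $K$ as in Section 2 and $Y$ an independent continuous variable on $[\sigma,1]$. So (4) remains valid, and $\nu=\mathbb EY=\mathbb E(X\mid X>\sigma)$. We can write (4) as
$$g(x)=\mathbb E\bigl[Y\gamma(x/Y)\bigr],\qquad\gamma(t):=\sum_{k:\,r^k>t}a^k(r^k-2t).$$

Assume the two conditions. If $r^{n+1}\le t<r^n$ with $n\ge1$, the terms with $k<n$ are positive, and
$$\gamma(t)\ge1-2t+a^n(r^n-2t)>1-2r^n-a^nr^n\ge1-(2+a)r\ge0.$$
On $[r,1/2)$ we have $\gamma(t)=1-2t>0$. Thus $\gamma>0$ on $[0,1/2)$. Since $Y>\sigma\ge2r$ almost surely, it follows that $g>0$ on $[0,r]$. On $[r,\sigma]$ we have $g(x)=\nu-2x$, with the single zero $\nu/2\in(r,1/2)$. There is no fixed point in $[1/2,1]$, so uniqueness follows.

For necessity, first let $Y$ equal $1$ with probability $\theta$ and $\sigma$ otherwise. In each of the following cases, $g$ jumps from a negative to a positive value.

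- If $(2+a)r>1$, take $\theta=1$. Then $g(r-)=1-(2+a)r<0<1-2r=g(r+)$.
- If $\sigma<2r$, take $\theta$ slightly above $(2r-\sigma)/(1-\sigma)$. Then $g(r-)=\nu-2r-a\theta r<0<\nu-2r=g(r+)$.
- If $\sigma<1/2$, take $\theta>0$ small. Then $g(\sigma-)=\nu-2\sigma<0<\theta(1-2\sigma)=g(\sigma+)$.

So $g(x)<0<g(x')$ at some points $0<x<x'$ that are not atoms of $r^KY$. These inequalities persist when $Y$ is replaced by a continuous variable on $[\sigma,1]$ that is close enough in distribution. The resulting member of $\mathcal K(a,r,\sigma)$ has a fixed point in $(0,x)$ and another in $(x,x')$. ∎
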